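# The exact range of inertia in distributed proximal gradient methods for multi-agent constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inertia Gebrie's incremental and parallel proximal gradient methods can carry. In these methods, $M$ agents minimize a sum of smooth and nonsmooth convex functions over the common fixed points of $M$ firmly nonexpansive mappings. The known convergence theorems require the inertial parameter to vanish faster than the product of the step size and the Halpern weight. Under the same step size and boundedness hypotheses, we prove that a constant inertial parameter $\theta\ge0$ is admissible in the incremental method if and only if $\theta\le 1/(M(M+2))$, and in the parallel method if and only if $\theta\le1/3$. We also allow slowly varying parameters, a non-vanishing gradient memory and extended-valued cost functions. Beyond the thresholds, convergence fails on a strongly convex problem in the plane.

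## 1 Introduction

Many problems in networked systems, resource allocation and machine learning ask several agents to minimize a total cost while each knows only its own cost and constraint. When the constraints are described by mappings, one obtains the *multi-agent fixed point set constrained optimization problem* (MAFPSCOP)

$$
\text{minimize }\ \psi(x)=\sum_{i=1}^M\mathcal G_i(x)\quad\text{subject to }\ x\in S=\bigcap_{i=1}^M\operatorname{Fix}T_i. \tag{1}
$$

Here $x$ ranges over a real Hilbert space $H$. Agent $i\in I=\{1,\dots,M\}$ holds a firmly nonexpansive mapping $T_i$ and a cost $\mathcal G_i=f_i+h_i$, where $f_i$ is convex and $h_i$ is convex and smooth.

Iiduka treated the smooth case [2] and the nonsmooth case [3] by distributed methods containing a Halpern step [4]. Gebrie [1] treated the composite case and added an extrapolation of heavy ball type [5]. The two algorithms of [1] have a step size $\lambda_n$, a Halpern weight $\alpha_n$, an inertial parameter $\theta_n$ and a gradient memory parameter $\beta_n$. For bounded runs, the main results [1, Theorems 6 and 7] state that $\limsup\psi(x_n)\le\min_S\psi$, that all weak cluster points are solutions, and that the iterates converge weakly if $\psi$ is strictly convex. They require $\alpha_n,\lambda_n\to0$ and

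$$
\theta_n=o(\alpha_{n+1}\lambda_{n+1}),\qquad \beta_n=o(\alpha_{n+1}). \tag{2}
$$

Under (2), both momentum terms are small enough to be treated as errors.

For centralized iterations, inertia need not vanish. Alvarez and Attouch [6] proved convergence of the inertial proximal method for nondecreasing parameters bounded by a constant less than $1/3$. For extensions to averaged mappings see [7, 8], and for inertial penalty schemes for hierarchical problems see [9, 10]. Three features separate the algorithms of [1] from this setting.

- In the incremental algorithm, the extrapolation spans a whole cycle of $M$ steps.
- Each agent composes $T_i$ with a proximal mapping. The standard averagedness constant of this composition is $2/3$, for which the condition in [7] gives only $\theta<\sqrt5-2$, even when $M=1$.
- No regularity of $S$ is assumed. The proof that all cluster points are optimal therefore needs the estimate $\|x_{n+1}-x_n\|=o(\lambda_n)$.

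In this paper we remove (2) and find the exact range of constant inertia. Put

$$
\theta_K^*=\frac1{K(K+2)}.
$$

The incremental algorithm is valid for slowly varying $\theta_n\in[0,\theta_M^*]$, and the parallel algorithm for slowly varying $\theta_n\in[0,\theta_1^*]=[0,1/3]$. Both endpoints are included, and neither can be increased. The parameter $\beta_n$ may decrease to zero arbitrarily slowly. After a necessary normalization, it may tend to any $\beta\in[0,1)$. We also drop continuity of the $f_i$ and obtain the feasibility estimate $\|x_n-T_ix_n\|=o(\sqrt{\lambda_n})$. To our knowledge, no earlier result covers non-vanishing inertia for these algorithms, and the threshold $\theta_M^*$ is new for $M\ge2$.

The proof constructs an energy for the increments of a single run. It uses cyclic monotonicity of subdifferentials [11] to show that the proximal step does not lower the threshold. Combining such inequalities in the frequency domain is the idea behind Zames–Falb multipliers [12], which Lessard, Recht and Packard [13] applied to optimization algorithms. The passage from $\|x_{n+1}-x_n\|=o(\lambda_n)$ to optimality follows [1–3].

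Section 2 collects the tools. Section 3 contains the algorithms and the convergence theorems. Section 4 proves sharpness by examples. The lemmas of Section 3 are proved in the appendices.

## 2 Required basics from convex and harmonic analysis

**Definition 1.** A mapping $T:H\to H$ is *firmly nonexpansive* if $\langle (x-Tx)-(y-Ty),\,Tx-Ty\rangle\ge0$ for all $x,y\in H$.

**Proposition 1** [14].

(a). If $T$ is nonexpansive, $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $Tp=p$.

(b). A proper, lower semicontinuous, convex function $f$ is weakly lower semicontinuous and has a continuous affine minorant. The mapping $\operatorname{prox}_{\lambda f}$ is nonexpansive, and $y=\operatorname{prox}_{\lambda f}(x)$ if and only if $x-y\in\lambda\partial f(y)$. If $f$ is bounded on bounded sets, it is Lipschitz on bounded sets.

(c). If $h$ is convex and $\nabla h$ is $(1/L)$-Lipschitz, then for all $x,y,z$,

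$$
\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge L\|\nabla h(x)-\nabla h(y)\|^2,
$$

$$
\langle\nabla h(z),x-y\rangle\le h(x)-h(y)+\tfrac1{2L}\|y-z\|^2 .
$$

We use cyclic monotonicity in the following form.

**Proposition 2.** If $\xi_j\in\partial f(y_j)$ for $j=-1,0,\dots,p$, then

$$
\sum_{0\le i\le j\le p}\langle\xi_i-\xi_{i-1},\,y_j-y_{j-1}\rangle\ge0 .
$$

*Proof.* The sum equals $\sum_{j=0}^p\langle\xi_j,y_j-y_{j-1}\rangle-\langle\xi_{-1},y_p-y_{-1}\rangle$. The first term is at least $f(y_p)-f(y_{-1})$, and the subtracted term is at most this number. ∎

**Definition 2.** Let $X=(X^1,\dots,X^r)$ be an $r$-tuple of sequences in a real Hilbert space. A *local form* $Q_k(X)$ is a finite linear combination of products $\langle X^a_{k+i},X^b_{k+j}\rangle$ with real coefficients independent of $k$. For $|\zeta|=1$ and $x\in\mathbb C^r$, its *symbol* is its value on the sequences $X_k=\zeta^kx$, where $\mathbb C$ carries the inner product $\operatorname{Re}(\bar pq)$.

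**Proposition 3.** If the symbol of a local form $Q$ is everywhere nonpositive, there is a local form $\Phi$ such that $Q_k(X)\le\Phi_k(X)-\Phi_{k+1}(X)$ for all $X$ and $k$.

*Proof.* The symbol is $-x^*F(\zeta)x$, where $F$ is a matrix trigonometric polynomial with real coefficients that is Hermitian positive semidefinite on the unit circle. By the matrix Fejér–Riesz theorem [15], $F=P^*P$ on the circle for some matrix polynomial $P$. Write $P=P_1+\mathrm iP_2$, where $P_1,P_2$ have real coefficients. Comparing real parts of coefficients gives $F=P_1^*P_1+P_2^*P_2$.

Thus $x^*Fx$ is the symbol of a local form $\Sigma$ that is a sum of squared norms. The form $Q+\Sigma$ has zero symbol, so its coefficients add up to zero within each class of products that differ by a shift of $k$. Hence $Q_k+\Sigma_k=\Phi_k-\Phi_{k+1}$ for a local form $\Phi$. ∎

## 3 The methods and their convergence

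**Assumption 1.** For every $i\in I$:

- **(A1)** $f_i:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- **(A2)** $h_i:H\to\mathbb R$ is convex and differentiable, and $\nabla h_i$ is $(1/L)$-Lipschitz.
- **(A3)** $T_i:H\to H$ is firmly nonexpansive.
- **(A4)** $\psi^*=\inf_S\psi$ is finite, and $\Omega=\{x\in S:\psi(x)=\psi^*\}$ is nonempty.

Given $\{\alpha_n\}$, call a nonnegative sequence *negligible* if it is the sum of a sequence that is $o(\alpha_n)$ and an absolutely summable sequence.

**Condition 1.** The parameters satisfy $\alpha_n\in(0,1]$, $0<\lambda_n\to0$, $\theta_n\ge0$, $0\le\beta_n\to\beta\in[0,1)$, and:

- **(C1)** $\sum_n\alpha_n=\infty$.
- **(C2)** $|1/\lambda_{n+1}-1/\lambda_n|=o(\alpha_{n+1})$.
- **(C3)** $|1-\alpha_n/\alpha_{n+1}|=o(\lambda_{n+1})$.
- **(C4)** $\alpha_n=o(\lambda_n)$.
- **(C5)** $|\theta_{n+1}-\theta_n|+|\beta_{n+1}-\beta_n|$ is negligible.

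Conditions (C1)–(C4) are those of [1]. They hold for $\lambda_n=(n+1)^{-c}$ and $\alpha_n=(n+1)^{-a}$ when $0<c<a<1-c$. Condition (C5) holds for all bounded monotone sequences. It therefore covers constant parameters and every choice allowed in [1].

### 3.1 Incremental type algorithm

---

**Algorithm 1.** Choose $x_1\in H$ and $w_0^{(i)},d_1^{(i)},u^{(i)}\in H$ $(i\in I)$. For $n=1,2,\dots$:

**Step 1.** Put $w_n^{(1)}=x_n$. For $i=1,\dots,M$, compute

$$
\begin{aligned}
z_n^{(i)}&=w_n^{(i)}+\theta_n(w_n^{(i)}-w_{n-1}^{(i)}),\\
d_{n+1}^{(i)}&=-(1-\beta)\nabla h_i(z_n^{(i)})+\beta_nd_n^{(i)},\\
y_n^{(i)}&=\operatorname{prox}_{\lambda_nf_i}(z_n^{(i)}+\lambda_nd_{n+1}^{(i)}),\\
w_n^{(i+1)}&=\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}.
\end{aligned}
$$

**Step 2.** Put $x_{n+1}=w_n^{(M+1)}$.

---

For $\beta=0$ this is Algorithm 1 of [1]. Example 2 explains the factor $1-\beta$. We keep the boundedness hypothesis of [1].

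**Assumption 2.** The sequences $\{y_n^{(i)}\}$ $(i\in I)$ are bounded.

This makes all the other sequences in the algorithm bounded, because $T_i$ and $\nabla h_i$ are Lipschitz, $\beta<1$, and $\{\theta_n\}$ will always be bounded.

**Lemma 1.** Let Assumption 1 and Condition 1 hold, with $\theta_n\le1/3$ for large $n$. Suppose that for each $i$, either $\operatorname{dom}f_i$ is bounded or $\sup_x(\|T_ix\|-\frac12\|x\|)<\infty$. Then Assumption 2 holds for Algorithm 1 and for Algorithm 2 below.

In particular, one can enforce Assumption 2 by adding to each $f_i$ the indicator function of a common closed ball that contains a solution.

Number the inner steps by $k=(n-1)M+i$, and put $w_k=w_n^{(i)}$, $d_k=d_{n+1}^{(i)}$, and so on. Repeating each parameter $M$ times preserves Condition 1. Algorithm 1 is then the case $K=M$, $\Pi=\mathrm{Id}$ of the recursion

$$
\begin{gathered}
z_k=w_k+\theta_k(w_k-w_{k-K}),\qquad d_k=-(1-\beta)\nabla h_k(z_k)+\beta_kd_{k-K},\\
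y_k=\operatorname{prox}_{\lambda_kf_k}(z_k+\lambda_kd_k),\qquad t_k=T_ky_k,\qquad w_{k+1}=\Pi\big(\alpha_ku_k+(1-\alpha_k)t_k\big).
\end{gathered}\tag{3}
$$

In (3), the data $f_k,h_k,T_k,u_k$ are $K$-periodic and satisfy (A1)–(A3), the parameters satisfy Condition 1, and $\Pi$ is an orthogonal projection onto a closed linear subspace. Allowing a general $\Pi$ will cover the parallel algorithm too.

The threshold enters through a scalar inequality. Define

$$
g_0(\zeta)=0,\qquad g_1(\zeta)=\zeta^{-1},\qquad g_2(\zeta)=(1+\theta_K^*)\zeta^{-1}-\theta_K^*\zeta^{-K-1},
$$

$$
\Lambda_p(x)=\binom{p+2}{2}^{-1}\sum_{l=0}^p(p+1-l)x^l\qquad(p\ge0).
$$

Note that $\Lambda_p(1)=1$ and $\Lambda_p'(1)=p/3$.

**Lemma 2.** For each $K\ge1$ there are a finite convex combination $m=\sum_pc_p\Lambda_p$ and numbers $\mu,\chi\in(0,1)$, $c>0$ with the following property. Let $|\zeta|=1$ and $g\in\{g_0,g_1,g_2\}$, and write

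$$
m=m(\zeta^K),\qquad \ell=1-\mu+\tfrac\mu4|1+\zeta^K|^2,\qquad\delta=1-\operatorname{Re}g(\zeta).
$$

Then $\operatorname{Re}m>0$, $\delta\ge c|1-\zeta|^4$, and

$$
|m\,g(\zeta)-\ell|^2\le4\chi^2\,\ell\,\delta\operatorname{Re}m. \tag{4}
$$

For any sequence, write $\dot v_k=v_k-v_{k-K}$ and $\Delta v_k=v_{k+1}-v_k$. Let

$$
\xi_k=\frac{z_k-y_k}{\lambda_k}+d_k\in\partial f_k(y_k),\qquad R_k=\frac{\dot t_k}{\lambda_k},\qquad A_k=\dot\xi_k,\qquad D_k=\dot d_k .
$$

With $\Pi^\perp=\mathrm{Id}-\Pi$ and an integer $J$, put

$$
\begin{aligned}
\Gamma_k&=\|\Delta^2R_k\|^2+\|\Pi^\perp R_k\|^2+\|A_k\|^2+\|D_k\|^2,\\
N_k&=\sum_{|j|\le J}\big(\|R_{k+j}\|+\|A_{k+j}\|+\|D_{k+j}\|\big),\\
N_k'&=\sum_{|j|\le J}\big(\|R_{k+j}-\Pi R_k\|+\|A_{k+j}\|+\|D_{k+j}\|\big).
\end{aligned}
$$

**Lemma 3.** In (3), let $\{y_k\}$ be bounded and $\theta_k\le\theta_K^*$ for large $k$. There are an integer $J$, constants $c,C>0$, a negligible sequence $\{\varepsilon_k\}$ and real numbers $\mathcal E_k$ such that, for large $k$,

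$$
\mathcal E_{k+1}+c\big(\Gamma_k+\alpha_k\|\Pi R_k\|^2\big)\le\mathcal E_k+\varepsilon_k(1+N_k^2), \tag{5}
$$

$$
|\mathcal E_k|\le CN_k^2,\qquad N_k^2\le C\big(\max\{\mathcal E_k,0\}+(N_k')^2\big). \tag{6}
$$

**Lemma 4.** Under the hypotheses of Lemma 3, $\|\dot w_k\|=o(\lambda_k)$ and $\dot d_k\to0$.

**Theorem 1.** Let Assumptions 1 and 2 and Condition 1 hold for Algorithm 1, and suppose that

$$
\theta_n\le\frac1{M(M+2)}\quad\text{for all large }n.
$$

Then $\|x_{n+1}-x_n\|=o(\lambda_n)$. For every $i$, the quantities $\|w_n^{(i)}-x_n\|$, $\|y_n^{(i)}-x_n\|$ and $\|x_n-T_ix_n\|$ are $o(\sqrt{\lambda_n})$. Moreover:

(a). $\sum_i\mathcal G_i(y_n^{(i)})\to\psi^*$. If the $f_i$ are bounded on bounded sets, then $\psi(x_n)\to\psi^*$.

(b). All weak sequential cluster points of $\{x_n\}$ and $\{w_n^{(i)}\}$ lie in $\Omega$.

(c). If $\Omega=\{x^*\}$, in particular if $\psi$ is strictly convex, these sequences converge weakly to $x^*$. If some $\mathcal G_i$ is strongly convex, they converge strongly.

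The extra hypothesis in the second part of (a) is automatic for real-valued $f_i$ in finite dimensions. It is used tacitly in [1], where subgradients along a bounded sequence are taken to be bounded. Parts (b) and (c) do not need it.

*Proof.* Fix $\bar x\in\Omega$ and use the notation (3). Since $\xi_k\in\partial f_k(y_k)$,

$$
\|y_k-\bar x\|^2\le\|z_k-\bar x\|^2-\|z_k-y_k\|^2+2\lambda_k\big(f_k(\bar x)-f_k(y_k)\big)+2\lambda_k\langle d_k,y_k-\bar x\rangle .
$$

We have $(1-\beta_k)d_k=-(1-\beta)\nabla h_k(z_k)-\beta_k\dot d_k$, so Lemma 4 gives $d_k+\nabla h_k(z_k)\to0$. By Proposition 1(c),

$$
\langle d_k,y_k-\bar x\rangle\le h_k(\bar x)-h_k(y_k)+\tfrac1{2L}\|z_k-y_k\|^2+o(1).
$$

Lemma 4 also gives $z_k-w_k=o(\lambda_k)$. Firm nonexpansiveness and (C4) give

$$
\|w_{k+1}-\bar x\|^2\le\|y_k-\bar x\|^2-\|y_k-t_k\|^2+o(\lambda_k).
$$

Combining these estimates, for large $k$ we obtain

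$$
\tfrac12\|z_k-y_k\|^2+\|y_k-t_k\|^2+2\lambda_k\big(\mathcal G_k(y_k)-\mathcal G_k(\bar x)\big)\le\|w_k-\bar x\|^2-\|w_{k+1}-\bar x\|^2+o(\lambda_k). \tag{7}
$$

Sum (7) over cycle $n$. The differences on the right add up to $\|x_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2$. This is $o(\lambda_n)$, because $\|x_{n+1}-x_n\|=o(\lambda_n)$ by Lemma 4. Hence

$$
r_n^2+2\lambda_n\Big(\sum_{i}\mathcal G_i(y_n^{(i)})-\psi^*\Big)\le o(\lambda_n), \tag{8}
$$

where $r_n\ge0$ and $r_n^2=\sum_i\big(\tfrac12\|z_n^{(i)}-y_n^{(i)}\|^2+\|y_n^{(i)}-T_iy_n^{(i)}\|^2\big)$.

Since $z_k-w_k$ and $w_{k+1}-t_k$ are $o(\lambda_k)$, the triangle inequality and nonexpansiveness yield

$$
\|w_n^{(i)}-x_n\|+\|y_n^{(i)}-x_n\|+\|x_n-T_ix_n\|\le Cr_n+o(\lambda_n). \tag{9}
$$

Each $\mathcal G_i$ is bounded below on bounded sets, so (8) gives $r_n\to0$.

Suppose $x_{n_l}\rightharpoonup p$. By (9) and Proposition 1(a), $p\in S$ and $y_{n_l}^{(i)}\rightharpoonup p$ for every $i$. Weak lower semicontinuity and (8) give

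$$
\psi^*\le\psi(p)\le\liminf_l\sum_i\mathcal G_i(y_{n_l}^{(i)})\le\limsup_l\sum_i\mathcal G_i(y_{n_l}^{(i)})\le\psi^* .
$$

This proves (b). Every subsequence of $\{x_n\}$ has a weakly convergent subsequence, so it also proves the first assertions of (a) and (c). Returning to (8), we find $r_n^2=o(\lambda_n)$, and (9) gives the stated estimates. The second assertion of (a) follows from Lipschitz continuity on bounded sets.

Finally, let $\mathcal G_i$ be strongly convex with modulus $\gamma>0$, so that $\Omega=\{x^*\}$. Convergence of the sum in (a) and weak lower semicontinuity of each term force $\mathcal G_i(y_n^{(i)})\to\mathcal G_i(x^*)$. Therefore

$$
\mathcal G_i(x^*)\le\liminf_n\mathcal G_i\big(\tfrac12(y_n^{(i)}+x^*)\big)\le\mathcal G_i(x^*)-\tfrac\gamma8\limsup_n\|y_n^{(i)}-x^*\|^2 .
$$

Together with (9), this proves strong convergence. ∎

### 3.2 Parallel type algorithm

---

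**Algorithm 2.** Choose $x_0,x_1\in H$ and $d_1^{(i)},u^{(i)}\in H$ $(i\in I)$. For $n=1,2,\dots$:

**Step 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$. For each $i\in I$, compute

$$
d_{n+1}^{(i)}=-(1-\beta)\nabla h_i(z_n)+\beta_nd_n^{(i)},\qquad y_n^{(i)}=\operatorname{prox}_{\lambda_nf_i}(z_n+\lambda_nd_{n+1}^{(i)}).
$$

**Step 2.** Put $x_{n+1}=\frac1M\sum_i\big(\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}\big)$.

---

For $\beta=0$ this is Algorithm 2 of [1].

**Theorem 2.** Let Assumptions 1 and 2 and Condition 1 hold for Algorithm 2, and suppose that $\theta_n\le1/3$ for all large $n$. Then all assertions of Theorem 1 about $\{x_n\}$ and $\{y_n^{(i)}\}$ hold.

*Proof.* Give $H^M$ the inner product $\frac1M\sum_i\langle x^{(i)},y^{(i)}\rangle$. Identify $H$ with the diagonal, and let $\Pi$ be the projection onto it, which averages the components. Put

$$
f(y)=\tfrac1M\sum_if_i(y^{(i)}),\qquad h(y)=\tfrac1M\sum_ih_i(y^{(i)}),\qquad Ty=(T_iy^{(i)})_{i\in I}.
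$$

These data satisfy (A1)–(A3), and $\operatorname{prox}_{\lambda f}$ and $\nabla h$ act componentwise. So Algorithm 2 is (3) with $K=1$, and Lemma 4 applies.

The derivation of (7) is unchanged, since $\Pi$ is nonexpansive and fixes $\bar x$. Multiplying (7) by $M$ gives (8) with $z_n^{(i)}=z_n$. Estimate (9), without its first term, follows from $z_n-x_n=o(\lambda_n)$. The rest of the proof of Theorem 1 uses only (8) and (9). ∎

## 4 Sharpness results

**Example 1 (Inertia beyond the threshold).** Let $K=M$ for Algorithm 1 and $K=1$ for Algorithm 2. Given $\theta>\theta_K^*$, put $g(\zeta)=(1+\theta)\zeta^{-1}-\theta\zeta^{-K-1}$. Then

$$
\operatorname{Re}g(e^{\mathrm i\omega})=1+\tfrac12\big(\theta K(K+2)-1\big)\omega^2+O(\omega^4),
$$

which exceeds $1$ for small $\omega\ne0$. By continuity there is $\zeta_0$ with $|\zeta_0|>1$ such that $\nu=g(\zeta_0)$ satisfies $\operatorname{Re}\nu>1$.

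Identify $H=\mathbb R^2$ with $\mathbb C$. On the disc $|w|<2$ define

$$
U(w)=\big(\nu+\varphi(|w|)\big)w,\qquad\varphi(r)=\frac{\max\{r-1,0\}}{2-r}.
$$

The mapping $U$ commutes with rotations, and $|U(w)|$ increases strictly from $0$ to $\infty$ with $|w|$. Thus $U$ is a homeomorphism of the disc onto $\mathbb C$. Also $U-\mathrm{Id}$ is monotone, since $\operatorname{Re}\nu>1$ and $\varphi(|w|)w$ is the gradient of a convex function. Hence $T=U^{-1}$ is firmly nonexpansive. It has bounded range, $\operatorname{Fix}T=\{0\}$, and $Ty=y/\nu$ for $|y|\le1$.

Take $T_i=T$, $f_i=\frac12|\cdot|^2$, $h_i=0$ and $u^{(i)}=d_1^{(i)}=0$. Assumptions 1 and 2 hold for every run, $\psi$ is strongly convex, and $S=\Omega=\{0\}$.

**Theorem 3.** Let Condition 1 hold, with $\alpha_n<1$ and $\theta_n>0$ for all $n$, and let $\theta_n\to\theta>\theta_K^*$. In Example 1, for all starting points outside a meagre set, $\{x_n\}$ has an infeasible cluster point and $\limsup\psi(x_n)>\psi^*$.

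Consequently, for any parameters satisfying Condition 1 with $\alpha_n<1$ and $\theta_n\equiv\theta$, the conclusions (a)–(c) hold for all problems and all bounded runs if and only if

$$
\theta\le\frac1{M(M+2)}\ \text{ for Algorithm 1},\qquad\theta\le\frac13\ \text{ for Algorithm 2}.
$$

*Proof.* Both algorithms reduce to $w_{k+1}=(1-\alpha_k)T(z_k/(1+\lambda_k))$, with $z_k$ as in (3). Put $s_k=(w_{k-K},\dots,w_k)\in\mathbb C^{K+1}$, so that $s_1$ is the vector of starting points. Each mapping $s_k\mapsto s_{k+1}$ is continuous and open, because $\theta_k>0$, $\alpha_k<1$ and $T$ is a homeomorphism onto an open disc.

If $x_n\to0$, then $|w_{k+1}|\le|z_k|$ and induction over the agents give $w_k\to0$. In that case $s_1$ lies in one of the closed sets

$$
F_N=\{s_1:|z_k|\le1\text{ for all }k\ge N\}.
$$

We show that each $F_N$ has empty interior. When $|z_k|\le1$, the recursion is linear:

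$$
w_{k+1}=\frac{1-\alpha_k}{\nu(1+\lambda_k)}\big((1+\theta_k)w_k-\theta_kw_{k-K}\big). \tag{10}
$$

If $F_N$ had an interior point, (10) would have bounded solutions for an open set of states at time $N$. By linearity, all its solutions would then be bounded.

The transition matrices $B_k$ of (10) are invertible and converge to a matrix $B$ with eigenvalue $\zeta_0$. Choose a $B$-invariant splitting $E_+\oplus E_-$ with $E_+\ne\{0\}$, numbers $1<\rho_1<\rho_2$, and norms such that $\|Bs\|\ge\rho_2\|s\|$ on $E_+$ and $\|Bs\|\le\rho_1\|s\|$ on $E_-$. For large $k$, the matrix $B_k$ preserves the cone $\|s_+\|\ge\|s_-\|$ and multiplies $\|s_+\|$ there by at least $(\rho_1+\rho_2)/2$. So (10) has an unbounded solution, a contradiction.

Outside the meagre set $\bigcup_NF_N$, the bounded sequence $\{x_n\}$ therefore has a nonzero cluster point. This proves the first assertion. The second follows from it and Theorems 1 and 2. ∎

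**Example 2 (The factor $1-\beta$).** Suppose $\beta_n\to\beta\in(0,1)$, and use the direction $d_{n+1}^{(i)}=-\nabla h_i(z_n^{(i)})+\beta_nd_n^{(i)}$ of [1]. This is Algorithm 1 applied to the costs $f_i+h_i/(1-\beta)$.

Take $M=1$, $H=\mathbb R$, $T_1=P_{[-1,1]}$, $f_1(x)=x^2/2$, $h_1(x)=(x-1)^2/2$ and $\theta_n\le1/3$. By Lemma 1 and Theorem 1, the iterates converge to $1/(2-\beta)$, whereas the solution of (1) is $1/2$. So the normalization is necessary when the gradient memory does not vanish.

## Conclusions

The incremental and parallel proximal gradient methods for MAFPSCOP admit constant inertia exactly up to $1/(M(M+2))$ and $1/3$, respectively. The obstruction comes from the constraint mappings. Neither the proximal steps nor a normalized gradient memory lowers the thresholds. We have kept the boundedness hypothesis of [1], and we do not claim that admissible inertia improves the worst-case rate.

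## Appendices

### APPENDIX A.1. Proof of Lemma 1

Let $\bar x\in\Omega$ and $p=\operatorname{prox}_{\lambda_nf_i}(\bar x)$. An affine minorant of $f_i$ gives

$$
\|p-\bar x\|^2\le2\lambda_n\big(f_i(\bar x)-f_i(p)\big)\le C(1+\|p-\bar x\|).
$$

By nonexpansiveness, $\|\operatorname{prox}_{\lambda_nf_i}(x)\|\le\|x\|+C$ for all $x$ and $n$.

Write either algorithm in the form (3) and put $\varrho_k=\max_{j\le k}\|w_j\|$. For large $k$ we have $\|z_k\|\le\frac53\varrho_k$. Since $\beta<1$, we also have $\|d_k\|\le C(1+\varrho_k)$. Hence $\|y_k\|\le(\frac53+C\lambda_k)\varrho_k+C$. The hypothesis gives $\|t_k\|\le\frac12\|y_k\|+C$, so

$$
\|w_{k+1}\|\le(\tfrac56+C\lambda_k)\varrho_k+C.
$$

As $\lambda_k\to0$, the sequences $\{\varrho_k\}$ and $\{y_k\}$ are bounded. ∎

### APPENDIX A.2. Proof of Lemma 2

By conjugation it suffices to take $\zeta=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$. Put $\theta=\theta_K^*$ and $P=K+1$. Then $\theta(P^2-1)=1$ and $g_2=\theta(P^2\zeta^{-1}-\zeta^{-P})$. For $g_2$,

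$$
\delta=1-\theta(P^2\cos\omega-\cos P\omega)=2\theta\big(P^2\sin^2\tfrac\omega2-\sin^2\tfrac{P\omega}2\big).
$$

This is positive on $(0,\pi]$ and asymptotic to $P^2\omega^4/24$ at $0$. Hence $\delta\ge c|1-\zeta|^4$. The same bound is clear for $g_0$ and $g_1$.

**The case $K=1$.** Take $m=\Lambda_2=(3+2\zeta+\zeta^2)/6$ and $\mu=2/3$. Then

$$
\ell=\tfrac13(2+\cos\omega)\ge\tfrac13,\qquad\operatorname{Re}m=\tfrac13(1+\cos\omega+\cos^2\omega)\ge\tfrac14 .
$$

For $g_0$, (4) follows from the strict inequality $\ell<4\operatorname{Re}m$ and compactness. For the other two functions,

$$
mg_1-\ell=-\tfrac13(1-\zeta^{-1}),\qquad mg_2-\ell=\tfrac1{18}\zeta(1-\zeta^{-1})^2(1-3\zeta^{-1}).
$$

The corresponding values of $\delta$ are $\frac12|1-\zeta|^2$ and $\frac16|1-\zeta|^4$. In both cases $|mg-\ell|^2\le\frac8{27}\delta$. Since $4\ell\operatorname{Re}m\ge\frac13>\frac8{27}$, (4) follows.

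**The case $K\ge2$.** Put

$$
\kappa=\theta P\le\tfrac38,\qquad s=\kappa\sin K\omega,\qquad q=1-\mathrm is,\qquad r=|g-1|,
$$

and note that $\kappa K<1$. We first prove that, for some $\chi<1$,

$$
|g-q|^2\le4\chi^2\delta\qquad(g=g_0,g_1,g_2). \tag{11}
$$

For $g_0$ we have $|q|^2\le2=2\delta$.

For $g_1$ we have $r^2=2\delta$ and $|g_1-q|^2=r^2+s^2-2s\sin\omega$. If $\omega\le\pi/K$, then $0\le s\le\sin\omega$, so this is at most $2\delta$. Otherwise $r\ge2\sin\frac\pi{2K}\ge2\sqrt2/K\ge2\sqrt2|s|$, so $|g_1-q|^2\le(r+|s|)^2\le3.7\,\delta$.

For $g_2$ we have $|g_2-q|^2=\delta^2+\sigma^2$, where

$$
\sigma=\theta(P^2\sin\omega-\sin P\omega-P\sin K\omega).
$$

The bound $|\sin j\omega|\le j\sin\omega$ gives $\sigma\ge0$. Also $\sigma=O(\omega^3)$, so $|g_2-q|^2/\delta\to0$ as $\omega\to0$. By compactness it suffices to prove

$$
F:=4\delta-\delta^2-\sigma^2>0\quad\text{on }(0,\pi].
$$

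Put $u=\omega/2$ and $y=(2K+1)u$. We split the interval at $y=4.49$, which lies below the first positive root $4.4934\ldots$ of $\tan y=y$.

*Range $0<y\le4.49$.* Differentiating with respect to $\omega$, and using $\theta K(P+1)=1$, we get

$$
\begin{aligned}
\tfrac12F'&=(2-\delta)(\delta'-\sigma)+\sigma(2-\delta-\sigma'),\\
2-\delta-\sigma'&=\theta K(1+\cos P\omega)+\theta KP(1+\cos K\omega)\ge0,\\
\delta'-\sigma&=\theta(P\sin K\omega-K\sin P\omega)=\theta\big(\sin y\cos u-(2K+1)\cos y\sin u\big).
\end{aligned}
$$

The function $\delta'-\sigma$ vanishes at $0$ and has derivative $2\theta KP\sin y\sin u$. So it is positive for $0<y\le\pi$. For $\pi\le y\le4.49$ we have $\cos y<0$ and $(2K+1)\tan u\ge y$, and hence

$$
\delta'-\sigma\ge\theta\cos u\,(\sin y-y\cos y)>0.
$$

Finally, $\omega\le1.8$ and $\theta\le1/8$ give $2-\delta\ge1-\frac12(1+\theta)-\theta>0$. Thus $F'>0$ throughout this range. Since $F(0)=0$, we get $F>0$.

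*Range $y\ge4.49$.* Here $u\ge u_0=4.49/(2P-1)$. We claim that $P^2\sin u_0>2P+1$. For $P=3$, this follows from $\sin0.898>0.78$. For $P\ge4$, we have $\sin u_0\ge0.93\,u_0$, so $P^2\sin u_0>4P^2/(2P-1)>2P+1$. Therefore

$$
r=\theta\,\big|P^2(\zeta^{-1}-1)-(\zeta^{-P}-1)\big|\ge2\theta(P^2\sin u-1)>4\kappa .
$$

Since $|g_2|^2-1=2\kappa^2(1-\cos K\omega)$, we have $4\delta=2r^2-4\kappa^2(1-\cos K\omega)$. Using $|g_2-q|\le r+|s|$, we obtain

$$
F\ge r^2-2\kappa r-\kappa^2\big(9-(2+\cos K\omega)^2\big)\ge(r-4\kappa)(r+2\kappa)>0.
$$

This proves (11).

Now choose $\rho\in(0,3/16]$ with $2\rho/(1-\rho^2)=\kappa$, and set

$$
\tilde m(x)=\frac{1-\rho}{1+\rho}\cdot\frac{1+\rho x}{1-\rho x},\qquad\mu=\frac{4\rho}{(1+\rho)^2}.
$$

At $x=\zeta^K$ we have $\ell=|1+\rho x|^2/(1+\rho)^2=q\tilde m$. Hence $\ell\operatorname{Re}\tilde m=|\tilde m|^2>0$. Multiplying (11) by $|\tilde m|^2$ gives (4) for $\tilde m$.

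The Taylor coefficients $a_l$ of $\tilde m$ are proportional to $1,2\rho,2\rho^2,\dots$. Their second differences are positive, since $1-4\rho+2\rho^2>0$. Therefore

$$
\tilde m=\sum_{p\ge0}\tilde c_p\Lambda_p,\qquad\tilde c_p=\binom{p+2}2(a_p-2a_{p+1}+a_{p+2})>0.
$$

The weights $\tilde c_p$ sum to $1$ and decay exponentially.

To make the sum finite, replace each $\Lambda_p$ with $p>p_0$ by its tangent at $x=1$, which is $p\Lambda_1-(p-1)\Lambda_0$. For large $p_0$ the result is a finite convex combination $m$, and

$$
|m-\tilde m|\le|1-\zeta^K|^2\sum_{p>p_0}p^2\tilde c_p\le C\sqrt\delta\sum_{p>p_0}p^2\tilde c_p .
$$

For $p_0$ large enough, $\operatorname{Re}m>0$ and (4) holds with a slightly larger $\chi<1$. ∎

### APPENDIX A.3. Proof of Lemma 3

Only finitely many index shifts occur below. We take $J$ large enough that $N_k$ contains every term involved. Throughout, $k$ is large, $\{\varepsilon_k\}$ is a negligible sequence that may change from line to line, and $e_k=\varepsilon_k(1+N_k^2)$.

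By Condition 1, for each fixed $j$ we have $\alpha_{k+j}/\alpha_k\to1$, and the sequences

$$
\frac{|\alpha_{k+j}-\alpha_k|}{\lambda_k},\quad\Big|\frac1{\lambda_{k+j}}-\frac1{\lambda_k}\Big|,\quad\Big|\frac{\lambda_{k+j}}{\lambda_k}-1\Big|,\quad|\theta_{k+j}-\theta_k|,\quad|\beta_{k+j}-\beta_k| \tag{12}
$$

are negligible. The sequences $t_k,w_k,z_k,d_k$ are bounded.

**Step 1: equations for the increments.** Put $G_k=(1-\beta)\nabla h_k(z_k)$ and

$$
\begin{gathered}
Z_k=(1-\alpha_k)\Pi\big((1+\theta_k)R_{k-1}-\theta_kR_{k-1-K}\big),\\
Y_k=Z_k+D_k-A_k,\qquad B_k=D_k-\beta_kD_{k-K}.
\end{gathered}
$$

Subtracting (3) at times $k$ and $k-K$ gives

$$
\begin{aligned}
\dot w_{k+1}&=(1-\alpha_k)\Pi\dot t_k+\dot\alpha_k\Pi(u_k-t_{k-K}),\\
\dot z_k&=(1+\theta_k)\dot w_k-\theta_{k-K}\dot w_{k-K},\\
\dot y_k/\lambda_k&=\dot z_k/\lambda_k+D_k-A_k+(\lambda_{k-K}^{-1}-\lambda_k^{-1})(y_{k-K}-z_{k-K}),\\
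\dot G_k&=-B_k+\dot\beta_kd_{k-2K}.
\end{aligned}
$$

By (12), for each shift $j$ used below,

$$
\|\dot z_{k+j}/\lambda_k-Z_{k+j}\|+\|\dot y_{k+j}/\lambda_k-Y_{k+j}\|+\|\dot G_{k+j}+B_{k+j}\|\le\varepsilon_k(1+N_k). \tag{13}
$$

With $c_p$ and $\mu$ from Lemma 2, define

$$
\mathcal C_k^p(U,V)=\binom{p+2}2^{-1}\sum_{0\le i\le j\le p}\langle U_{k+iK},V_{k+jK}\rangle,\qquad\mathcal M_k=\sum_pc_p\mathcal C_k^p,
$$

$$
\mathcal L_k(U,V)=(1-\mu)\langle U_k,V_k\rangle+\tfrac\mu4\langle U_k+U_{k+K},V_k+V_{k+K}\rangle .
$$

Firm nonexpansiveness, applied to the pairs $(y_k,y_{k-K})$ and $(y_{k+K},y_{k-K})$, gives $\mathcal L_k(\dot y-\dot t,\dot t)\ge0$. Proposition 2 gives $\mathcal M_k(\dot\xi,\dot y)\ge0$. Divide these inequalities by $\lambda_k^2$ and $\lambda_k$, respectively. By (12) and (13),

$$
\mathcal L_k(Y-R,R)+\mathcal M_k(A,Y)\ge-e_k. \tag{14}
$$

For a constant $b$ chosen in the next step, we estimate from both sides the quantity

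$$
Q_k=\mathcal L_k(Y-R,R)+\mathcal M_k(A,Y)-\mathcal M_k(D,Z)-b\|D_k\|^2 .
$$

**Step 2: the upper estimate.** For $\iota=0,1,2$, let $Q^\iota$ be the local form in $X=(R,A,D)$ obtained from $Q$ by keeping $Y=Z+D-A$ and replacing $Z_k$ by

$$
0,\qquad R_{k-1},\qquad(1+\theta_K^*)R_{k-1}-\theta_K^*R_{k-1-K},
$$

respectively. In the notation of Lemma 2, its symbol at $(v,a,d)\in\mathbb C^3$ is

$$
-\ell\delta|v|^2-(\operatorname{Re}m)|a|^2-b|d|^2+\operatorname{Re}\big[(\bar a-\bar d)(mg_\iota-\ell)v\big]+\operatorname{Re}(\bar amd).
$$

By (4), this is at most

$$
-(1-\chi)\big(\ell\delta|v|^2+(\operatorname{Re}m)|a|^2\big)+C|d|\big(\sqrt\delta|v|+|a|\big)-b|d|^2 .
$$

Fix $b$ so large that the last expression is at most $-c(\delta|v|^2+|a|^2+|d|^2)$ for some $c>0$. Recall that $\delta$ dominates a multiple of $|1-\zeta|^4$, and that $\delta=1$ when $\iota=0$. After decreasing $c$, Proposition 3 gives local forms $\Phi^\iota$ such that, for all sequences $X$,

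$$
Q_k^\iota+c\big(\|\Delta^2R_k\|^2+\|A_k\|^2+\|D_k\|^2+\mathbf 1_{\{\iota=0\}}\|R_k\|^2\big)\le\Phi_k^\iota-\Phi_{k+1}^\iota. \tag{15}
$$

The weights

$$
\pi_k^0=\alpha_k,\qquad\pi_k^1=(1-\alpha_k)(1-\theta_k/\theta_K^*),\qquad\pi_k^2=(1-\alpha_k)\theta_k/\theta_K^*
$$

are nonnegative, sum to $1$, and have negligible increments. In $Q_k$, freeze the parameters of every $Z_{k+j}$ at their values at time $k$. By (12), this changes $Q_k$ by at most $e_k$. Since $Q_k$ is affine in $Z$ and $\Pi^\perp Z=0$, the frozen expression equals

$$
Q_k^0(\Pi^\perp X)+\sum_\iota\pi_k^\iota Q_k^\iota(\Pi X).
$$

Set $\Phi_k=\Phi_k^0(\Pi^\perp X)+\sum_\iota\pi_k^\iota\Phi_k^\iota(\Pi X)$. Then (15) yields

$$
Q_k+c\big(\Gamma_k+\alpha_k\|\Pi R_k\|^2\big)\le\Phi_k-\Phi_{k+1}+e_k. \tag{16}
$$

**Step 3: the lower estimate.** Write $p_k\succeq p_k'$ if

$$
p_k-p_k'\ge\Psi_{k+1}-\Psi_k-e_k\quad\text{for some sequence with }|\Psi_k|\le CN_kN_k'.
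$$

We use the following *shift rule*. Let $\{a_k\}$ be bounded with negligible increments. Let $V_k$ be one of $\langle D_{k+i},Z_{k+j}\rangle$, $\|D_{k+j}\|^2$ and $\|\Delta^2R_{k+j}\|^2$. Then $|V_k|\le CN_kN_k'$, and

$$
a_k(V_{k+1}-V_k)=(a_{k+1}V_{k+1}-a_kV_k)-(a_{k+1}-a_k)V_{k+1}.
$$

So $a_kV_{k+1}$ and $a_kV_k$ may replace each other in the relation $\succeq$.

Fix an integer $p$ so large that

$$
\gamma_k=\frac3p\Big(m'(1)+\frac{\beta_k}{1-\beta_k}\Big)\in[0,\tfrac12]\quad\text{for large }k.
$$

Let $b'>0$ be arbitrary. Since $\lambda_k\to0$, Proposition 1(c) gives $\langle\dot G_k,\dot z_k/\lambda_k\rangle\ge2b'\|\dot G_k\|^2$ for large $k$. Proposition 2 gives $\mathcal C_k^p(\dot G,\dot z)\ge0$. By (13),

$$
-\frac{(1-\gamma_k)\langle B_k,Z_k\rangle+\gamma_k\mathcal C_k^p(B,Z)}{1-\beta_k}\ge b'\|B_k\|^2-e_k. \tag{17}
$$

For the right side, the shift rule gives

$$
\|B_k\|^2\ge(1-\beta_k)\|D_k\|^2-\beta_k(1-\beta_k)\|D_{k-K}\|^2\succeq(1-\beta_k)^2\|D_k\|^2 .
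$$

For a polynomial $\phi(x)=\sum_l\phi_lx^l$, write $[\phi Z]_k=\sum_l\phi_lZ_{k+lK}$. By (12) and the shift rule, the left side of (17) may be replaced by $-\langle D_k,[\nu_kZ]_k\rangle$, where

$$
\nu_k(x)=\frac{1-\beta_kx}{1-\beta_k}\big(1-\gamma_k+\gamma_k\Lambda_p(x)\big).
$$

Likewise, $\mathcal M_k(D,Z)$ may be replaced by $\langle D_k,[mZ]_k\rangle$. Hence

$$
-\mathcal M_k(D,Z)\succeq b'(1-\beta_k)^2\|D_k\|^2+\langle D_k,[(\nu_k-m)Z]_k\rangle. \tag{18}
$$

The choice of $\gamma_k$ gives $\nu_k(1)=m(1)$ and $\nu_k'(1)=m'(1)$. Thus $(\nu_k-m)(x^K)$ is $(1-x)^2$ times a polynomial of bounded degree with bounded coefficients. By the definition of $Z$ and (12),

$$
\|[(\nu_k-m)Z]_k\|\le C\sum_j\|\Delta^2R_{k+j}\|+\varepsilon_kN_k,
$$

where $j$ runs over a fixed finite set and $C$ does not depend on $b'$.

By Young's inequality and the shift rule, the last term of (18) is therefore $\succeq-C'\|D_k\|^2-\frac c2\|\Delta^2R_k\|^2$, with $C'$ independent of $b'$. Choose $b'$ with $b'(1-\beta)^2>b+C'$. Together with (14), this gives a sequence with $|\Psi_k|\le CN_kN_k'$ and

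$$
Q_k\ge-\tfrac c2\|\Delta^2R_k\|^2+\Psi_{k+1}-\Psi_k-e_k. \tag{19}
$$

By (16) and (19), $\mathcal E_k=\Phi_k+\Psi_k$ satisfies (5) with constant $c/2$.

**Step 4: bounds for the energy.** Since $N_k'\le CN_k$, we have $|\mathcal E_k|\le CN_k^2$.

For $\iota=1,2$, test (15) on $R_k=e^{k\tau}v$, $A=D=0$, with $\tau$ real. Let $\varphi_\iota\|v\|^2$ be the value of $\Phi^\iota$ on the constant sequence $(v,0,0)$. Since $g_\iota(1)=1$, the inequality $Q_0^\iota\le\Phi_0^\iota-\Phi_1^\iota$ becomes

$$
g_\iota'(1)\tau\le-2\varphi_\iota\tau+O(\tau^2).
$$

This holds for both signs of $\tau$, so $\varphi_\iota=-g_\iota'(1)/2$. That is,

$$
\varphi_1=\tfrac12,\qquad\varphi_2=\tfrac12(1-K\theta_K^*)\ge\tfrac13 .
$$

On the window $|j|\le J$, the distance from $X_{k+j}$ to the constant sequence $(\Pi R_k,0,0)$ is $N_k'$. Since $\pi_k^0\to0$, it follows that

$$
\mathcal E_k\ge\tfrac14\|\Pi R_k\|^2-CN_kN_k'
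$$

for large $k$. Also $N_k\le(2J+1)\|\Pi R_k\|+N_k'$. Young's inequality now gives the second bound in (6). ∎

### APPENDIX A.4. Proof of Lemma 4

By the equation for $\dot w_{k+1}$ in Appendix A.3, it suffices to prove $N_k\to0$. Put $\tau_k=\sum_{j\le k}\alpha_j$, which tends to infinity. The sequences $t_k$, $d_k$ and $\lambda_k\xi_k$ are bounded, so (C2) gives

$$
N_k\le C/\lambda_k\le C'\tau_k. \tag{20}
$$

Suppose that $N_n\ge\epsilon>0$ for infinitely many $n$. Fix an integer $W\ge2$. Below, the constants $C$ do not depend on $W$, and $n$ is one of these indices, taken large in terms of $W$.

By (20), some index $k=k(n)$ maximizes

$$
j\mapsto N_j\,2^{-|\tau_j-\tau_n|/(3W^3)}.
$$

The maximum is at least $\epsilon$, so $N_k\ge\epsilon$ and $k\to\infty$ with $n$. Put $I_s=\{j:|\tau_j-\tau_k|\le sW^3\}$. Maximality gives $N_j\le2N_k$ for $j\in I_3$. Since $\min I_3\to\infty$ and $\{\varepsilon_j\}$ is negligible, for large $n$ we have

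$$
\sum_{j\in I_3}\varepsilon_j(1+N_j^2)\le N_k^2/W^3. \tag{21}
$$

Sum (5) over $I_3$ with its last index omitted. By (6) and (21), the sum of $\Gamma_j+\alpha_j\|\Pi R_j\|^2$ over this range is at most $CN_k^2$. Since $\alpha_j\to0$ and $\alpha_{j+1}/\alpha_j\to1$, it follows that

$$
\sum_{j\in I_2}\alpha_jN_j^2\le CN_k^2 .
$$

On each of the two intervals that make up $I_2\setminus I_1$, the sum of the $\alpha_j$ is at least $W^3/2$. So there are indices $j_-<k<j_+$ in $I_2\setminus I_1$ with $N_{j_\pm}^2\le CN_k^2/W^3$.

Now sum (5) from $j_-$ to $k-1$, and from $j_-$ to $j_+-1$. By (6) and (21),

$$
\mathcal E_k\le CN_k^2/W^3,\qquad\sum_{j_-\le j<j_+}\Gamma_j\le CN_k^2/W^3. \tag{22}
$$

Both $k-j_-$ and $j_+-k$ tend to infinity with $n$, because $\alpha_j\to0$. For $|j-k|\le J$, compare $\Delta R_j$ with the mean of $\Delta R_j,\dots,\Delta R_{j+W-1}$. The Cauchy–Schwarz inequality and (22) give

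$$
\|\Delta R_j\|\le\frac{\|R_{j+W}-R_j\|}W+\sum_{l=0}^{W-1}\|\Delta^2R_{j+l}\|\le\frac{CN_k}W .
$$

Estimate (22) also bounds $\|\Pi^\perp R_j\|$, $\|A_j\|$ and $\|D_j\|$ by $CN_k/W$ for these $j$. Hence $N_k'\le CN_k/W$.

By (6) and (22), we conclude that $N_k^2\le CN_k^2/W^2$. This is impossible for large $W$, since $N_k\ge\epsilon$. Therefore $N_k\to0$. ∎
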